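\documentclass[10pt,conference]{IEEEtran}
\usepackage{times}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\stmt}[1]{\medskip\emph{\textbf{#1:}}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{An Exact Corner Point of the Bufferless Energy Harvesting Gaussian MAC with an Uninformed Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes with i.i.d.\ energy harvests share a Gaussian multiple access channel whose decoder has partial or no knowledge of the harvests. Node 1 has no energy buffer and sees both harvests causally. Node 2 either has no buffer and finitely many harvest levels, or has an infinite buffer and sees the harvests one slot late. We find a single-letter formula for the largest rate of node 1 when node 2 operates at its informed-decoder single-user capacity. The main step is a converse that holds for all codes. The formula has sharp thresholds. For example, if node 2 is buffered, node 1 has exponential harvests and the decoder has no harvest information, the rate is positive if and only if the mean harvest of node 1 exceeds twice the interference plus noise power. We also show that Shannon strategies and block Markov description of the state alone do not give the whole capacity region, contrary to a conjecture of Rajesh, Deekshith and Sharma.
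\end{abstract}

\noindent\textbf{Keywords:} Energy harvesting, multiple access channel, causal state information, corner point, converse.

\section{Introduction}

A sensor without an energy buffer can transmit only what its current harvest allows. Its signal is therefore random even when its message is known. On a Gaussian multiple access channel (GMAC) this obstructs successive cancellation: a decoder that does not see the harvests can decode the message of such a node and still be unable to subtract its signal.

Rajesh, Deekshith and Sharma \cite{rds} study this channel with an informed decoder, both for two bufferless nodes and for one bufferless and one buffered node. Their regions have a horizontal edge, from a point A on the $R_2$ axis to a corner point B, along which node 2 has its single-user capacity $C_2$. For a decoder with partial or no harvest information they give an achievable region based on Shannon strategies. They note that block Markov transmission of a compressed state can do better, and conjecture that the two methods together give all achievable rates \cite[Sec.~V]{rds}.

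We determine exactly how far these rates can be improved on the line $R_2=C_2$, under the assumptions of Section II. Theorem 1 shows that it is optimal for node 1 to spend part of its rate on letting the decoder recover two things: the harvest of node 2, if that node is bufferless, and the signal of node 1 in the slots where node 2 can transmit. Theorem 2 treats a decoder with no harvest information and a node 2 with a buffer or a constant harvest. It gives an energy versus entropy criterion that decides whether any rate is left for node 1. When the criterion fails, B collapses onto A, whatever code is used. Theorem 3 gives channels with on-off harvests on which the conjectured region misses every point of the edge except A.

The related literature is as follows. The amplitude constrained Gaussian channel is solved in \cite{smith}, and discreteness of optimal inputs for its multiple access version is studied in \cite{rds,oumac,mmk}. Shannon strategies \cite{shannon} are applied to the bufferless GMAC in \cite{rds,oumac}. For finite batteries, \cite{iso} gives a multi-letter capacity region and bounds within a constant gap. To our knowledge, the corner point with an uninformed decoder has not been determined before.

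Block Markov description of the state is due to Lapidoth and Steinberg \cite{ls1,ls2}. Li, Simeone and Yener \cite{lsy} compress the past inputs together with the states, and our achievability proof is an instance of their idea. A binary channel on which this idea beats \cite{ls1,ls2} is constructed in \cite{lsnote}. Theorem 3 follows the pattern of that example, holding one user at its maximum rate, but within the energy harvesting GMAC. Recovery of the channel input or of the state is a requirement in \cite{sumszyk} and \cite{lapni}, respectively. Here only the messages have to be decoded.

Our converse starts from the auxiliary variable that El Gamal, Gohari and Nair \cite{egn} use for the relay channel. It also uses continuity of entropy under couplings, as Polyanskiy and Wu \cite{pw} do for the corner point of the Gaussian interference channel. The new ingredient is a rigidity statement, Lemma 1. It says that the auxiliary variable must nearly determine the interference seen by node 2, even when a bufferless node 2 adapts its input to the current harvest of node 1.

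Section II describes the model. Section III finds the corner point, Section IV derives the thresholds, and Section V treats the conjecture. Section VI concludes, and the appendices prove two lemmas.

\section{Model and notation}

In slot $k$ node $i$ harvests energy $Y_k(i)$ and transmits $X_k(i)$. The decoder receives
\[
W_k=X_k(1)+X_k(2)+N_k
\]
and side information (CSIR) $V_k$ about the state $S_k=(Y_k(1),Y_k(2))$. The pairs $(S_k,V_k)$ are i.i.d.\ copies of $(S,V)$, where $S=(Y_1,Y_2)$. The two harvests may be dependent. No CSIR means that $V$ is constant. The noise is i.i.d.\ $\mathcal N(0,1)$, so energies are measured in units of the noise variance. The noise, the sequence $\{(S_k,V_k)\}$ and the uniform messages $M_1,M_2$ are mutually independent.

Node 1 has no buffer (NB). Its input $X_k(1)$ is a function of $(M_1,S^k)$ with $X_k(1)^2\le Y_k(1)$. We assume $0<\Ex Y_1<\infty$. For node 2 there are two cases.
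\begin{itemize}
\item \emph{NB-NB.} $Y_2$ takes finitely many values, and $X_k(2)$ is a function of $(M_2,S^k)$ with $X_k(2)^2\le Y_k(2)$.
\item \emph{NB-IB.} Node 2 has an infinite buffer and $P=\Ex Y_2\in(0,\infty)$. Its input $X_k(2)$ is a function of $(M_2,S^{k-1})$ with $\sum_{j\le k}X_j(2)^2\le\sum_{j<k}Y_j(2)$.
\end{itemize}
The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

Logarithms are natural. We write $\phi$ for the standard normal density, $h_b$ for binary entropy and $\|X\|=(\Ex X^2)^{1/2}$. All alphabets are standard Borel spaces.

Let $c(y)$ be the capacity of the channel $X+N$ under $X^2\le y$. By \cite{smith} the optimal input law $\mu_y$ is unique, hence symmetric, and its output density $q_y$ satisfies
\begin{equation}\label{kkt}
D\big(\mathcal N(x,1)\,\|\,q_y\big)\le c(y),\qquad x^2\le y .
\end{equation}
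The function $c$ is strictly increasing, since amplifying a nonconstant input strictly increases $I(X;X+N)$. In the NB-NB case put
\[
C_2=\Ex\, c(Y_2),\qquad \gamma(x,y)=\big(y,\;x\mathbf 1\{y>0\}\big).
\]
In the NB-IB case we instead let $\mu_y=\mathcal N(0,P)$ and $q_y=\mathcal N(0,1+P)$ for every $y$, and put
\[
C_2=\tfrac12\log(1+P),\qquad \gamma(x,y)=x .
\]
In both cases $C_2$ is the single-user capacity of node 2 with an informed decoder.

\section{The corner point with partial CSIR}

\subsection{Main result}

Call $(U,g)$ \emph{admissible} if $U$ is independent of $(S,V)$, the function $g$ takes finitely many values, and $X_1=g(U,S)$ satisfies $X_1^2\le Y_1$. For such a pair let $X_2^*$ have conditional law $\mu_{Y_2}$ given $(U,S,V)$, let $N$ be independent noise, and set
\[
W=X_1+X_2^*+N,\qquad \Gamma=\gamma(X_1,Y_2).
\]
Define
\begin{align}
\rho&=\sup\,\big[I(U;W|V)-H(\Gamma|U,V,W)\big]\label{rho1}\\
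&=\sup\,\big[I(U,\Gamma;W|V)-H(\Gamma|U,V)\big],\label{rho2}
\end{align}
where the suprema are over admissible pairs. The two brackets are equal by the chain rule.

\stmt{Theorem 1} In both the NB-NB and the NB-IB case, every point of $\mathcal C$ has $R_2\le C_2$, and
\[
(R_1,C_2)\in\mathcal C\iff 0\le R_1\le\rho .
\]
In particular, node 2 cannot reach $C_2$ if $\rho<0$.
\medskip

For $V=S$ the entropy term vanishes and $\rho=\sup I(X_1;W|S)$, which is the point B of \cite{rds}. In the scheme below encoder 2 uses only its own harvests. Thus its knowledge of the harvests of node 1 does not move the corner.

\emph{Example 1:} Take Example 2 of \cite{rds}, the NB-NB channel with $Y_1=Y_2$ uniform on $\{0,E\}$, and no CSIR. Here $H(\Gamma|U)=\log2$ and $\Ex W^2\le1+E$. So $\rho\le\frac12\log(1+E)-\log 2$, and for $E<3$ no point of the edge AB is achievable.

\subsection{Achievability}

Let $0\le R_1\le\rho$ and $\epsilon>0$. Choose an admissible pair for which $I=I(U;W|V)$ and $H=H(\Gamma|U,V,W)$ satisfy $I-H\ge R_1-\epsilon$. We use $b$ blocks of $n$ slots, with independent random codebooks and binning maps, followed by a closing phase.

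In each block node 2 uses a codebook of rate $(C_2-\epsilon)^+$. In the NB-NB case its letters are i.i.d.\ vectors $(\xi_y)_y$ with $\xi_y\sim\mu_y$, and it sends the coordinate indexed by its current harvest. In the NB-IB case the letters are i.i.d.\ $\mathcal N(0,P)$, and the transmission is preceded by $\epsilon bn$ silent slots, as in the save-and-transmit scheme of \cite{ou}. By the strong law of large numbers the buffer then covers all the codewords with probability tending to one. If it does not, node 2 stops and we count an error.

After each block node 1 maps that block's sequence $\Gamma^n$ to a random bin index of $n(H+\epsilon)$ nats. In the next block it forms a string from this index and $nR_1$ fresh nats. (In the first block the index is fixed.) The first $n(I-\epsilon)^+$ nats of the string, padded if necessary, select a codeword $U^n$ with i.i.d.\ letters, and node 1 sends $g(U_k,S_k)$. At most $3n\epsilon$ nats per block are left over.

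The leftovers and the last bin index are sent in the closing phase, with node 2 silent. Choose $a>0$ with $\Pb(Y_1\ge a^2)>0$. The two strategies $0$ and $a\mathbf 1\{Y_1\ge a^2\}$ have different output laws, so they support some fixed rate $R_0>0$. The closing phase therefore needs at most $n(3b\epsilon+H+\epsilon)/R_0$ slots.

Averaged over the codebooks, the letters within each block are i.i.d.\ with the law used in \eqref{rho1}. The decoder first finds every $U^n$ from $(W^n,V^n)$, which is possible because $I(U;W,V)=I$. Together with the closing phase this gives $M_1$ and all bin indices. Slepian--Wolf decoding with side information $(U^n,V^n,W^n)$ then gives every $\Gamma^n$.

In the NB-IB case the decoder now knows $X_k(2)+N_k$ for all $k$. In the NB-NB case it knows $Y_k(2)$ for all $k$, and $X_k(2)+N_k$ whenever $Y_k(2)>0$. Either observation carries mutual information $C_2$ about the code letter of node 2, so $M_2$ is decoded. Letting $n\to\infty$, then $b\to\infty$ and then $\epsilon\to0$ gives $(R_1,C_2)\in\mathcal C$.\done

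\subsection{Converse}

A \emph{configuration} is a collection $(M,T,S,X_1,X_2,N)$ with the following properties.
\begin{itemize}
\item $S$ has the law of the state, and $N\sim\mathcal N(0,1)$ is independent of $(M,T,S)$.
\item $X_1=x_1(T,S)$ for a function with $x_1(t,s)^2\le y_1$.
\item In the NB-NB case, $X_2=x_2(M,T,S)$ for a function with $x_2(m,t,s)^2\le y_2$. In the NB-IB case, $X_2=x_2(M,T)$ and $\Ex X_2^2\le P$.
\end{itemize}
The variables $M,T,S$ may be arbitrarily dependent. With $W=X_1+X_2+N$, the \emph{deficit} of the configuration is
\[
\Delta=\Ex\, D\big(P_{X_2+N|S,T}\,\|\,q_{Y_2}\big)+I(M;S|W,T).
\]
We have
\begin{multline*}
I(M;W|S,T)+\Ex\, D\big(P_{X_2+N|S,T}\|q_{Y_2}\big)\\
=\Ex\, D\big(\mathcal N(X_2,1)\|q_{Y_2}\big)\le C_2,
\end{multline*}
by \eqref{kkt} in the NB-NB case and by direct calculation in the NB-IB case. If $I(M;S|T)<\infty$, expanding $I(M;W,S|T)$ in two ways therefore gives
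\begin{equation}\label{def}
I(M;W|T)-I(M;S|T)\le C_2-\Delta .
\end{equation}

Let $S'=(Y_1',Y_2')$ be drawn from $P_{S|T}$, independently of everything else given $T$, and put $X_1'=x_1(T,S')$. The next two lemmas are proved in Appendices A and B.

\stmt{Lemma 1} Along any sequence of configurations with $\Delta\to0$ the following hold.

(a) $\gamma(X_1,Y_2)-\gamma(X_1',Y_2')\to0$ in probability.

(b) There are variables $X_2^*$ with conditional law $\mu_{Y_2}$ given $(S,T)$ such that $N$ is independent of $(M,T,S,X_2^*)$ and $\|X_2-X_2^*\|\to0$.

\stmt{Lemma 2} If $X,\tilde X$ have finite second moments and $N\sim\mathcal N(0,1)$ is independent of $(X,\tilde X,F)$, then
\[
|h(X+N|F)-h(\tilde X+N|F)|\le\|X-\tilde X\| .
\]

Take a sequence of codes whose rates tend to a point $(R_1,R_2)\in\mathcal C$ and whose error probabilities tend to zero. The terms $o(1)$ below refer to this sequence.

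\emph{Step 1: the rate of node 2.} Define
\[
U_k=\big(M_1,S^{k-1},(V_j)_{j\ne k}\big),\qquad T_k=(U_k,V_k,W_{k+1}^n).
\]
Let $K$ be uniform on $\{1,\dots,n\}$ and $\Theta$ uniform on $[0,1)$, independent of each other and of everything else. Put
\[
U=(K,\Theta,U_K),\quad T=(K,\Theta,T_K),\quad M=M_2,
\]
and let $S,V,X_1,X_2,N,W$ be the variables of slot $K$. This is a configuration, since $N_k$ is independent of $(M_2,T_k,S_k)$. Moreover $U$ is independent of $(S,V)$, $X_1$ is a function of $(U,S)$, and $T$ determines $(U,V)$.

Let $a_k=I(M_2;S^k,W_{k+1}^n|M_1,V^n)$. Then $a_n=0$, Fano's inequality gives $a_0\ge n(R_2-o(1))$, and
\[
a_{k-1}-a_k=I(M_2;W_k|T_k)-I(M_2;S_k|T_k).
\]
Summing over $k$ and using \eqref{def}, we get $R_2\le C_2-\Delta+o(1)$. Hence $R_2\le C_2$. From now on let $R_2=C_2$. Then $\Delta\to0$ and Lemma 1 applies.

\emph{Step 2: the sum rate.} By Fano's inequality and the chain rule, $n(R_1+C_2-o(1))$ is at most
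\[
I(M_1,M_2,S^n;W^n|V^n)-I(S^n;W^n|M_1,M_2,V^n).
\]
The first term is at most $n[h(W|V)-h(N)]$. Since $M_2$ is independent of $(M_1,S^n,V^n)$, the second is at least
\begin{align*}
I(S^n;W^n|M_1,V^n)&=\sum_k I(S_k;W^n|U_k,V_k)\\
&\ge nI(S;W,T|U,V).
\end{align*}
Therefore
\begin{multline}\label{sum}
R_1+C_2\le h(W|V)-h(N)\\-I(S;W,T|U,V)+o(1).
\end{multline}

\emph{Step 3: quantization.} Fix $L,\tau>0$ and let
\[
Q(x)=\mathrm{sgn}(x)\,\tau\,\big\lfloor \min(|x|,L)/\tau-\Theta\big\rfloor^+ .
\]
This map takes values in a fixed finite set, and $|Q(x)|\le|x|$. For fixed $x,x'$ the probability over $\Theta$ that $Q(x)\ne Q(x')$ is at most $|x-x'|/\tau$. Put $\tilde X_1=Q(X_1)$. It is a function of $(U,S)$ that defines an admissible pair, and
\begin{equation}\label{quant}
\|X_1-\tilde X_1\|^2\le4\tau^2+\Ex\big[Y_1\mathbf 1\{Y_1>L^2\}\big].
\end{equation}

Let $\tilde\Gamma=\gamma(\tilde X_1,Y_2)$ and $\tilde\Gamma'=\gamma(Q(X_1'),Y_2')$. The dither $\Theta$ is independent of $(X_1,X_1',Y_2,Y_2')$, and in the NB-NB case $Y_2$ has finitely many values. So Lemma 1(a) gives $\Pb(\tilde\Gamma\ne\tilde\Gamma')\to0$. These two variables are conditionally independent given $T$. By data processing and Fano's inequality,
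\[
H(\tilde\Gamma|T)\le H(\tilde\Gamma|\tilde\Gamma')\to0 .
\]
It follows that
\begin{align*}
I(S;W,T|U,V)&\ge I(S;W,T,\tilde\Gamma|U,V)-H(\tilde\Gamma|T)\\
&\ge I(S;W,\tilde\Gamma|U,V)-o(1)\\
&=H(\tilde\Gamma|U,V)+h(W|U,V,\tilde\Gamma)\\
&\qquad-h(W|U,V,S)-o(1).
\end{align*}
Also $h(W|U,V,S)=h(X_2+N|U,V,S)\le h(N)+C_2$. Substituting in \eqref{sum},
\begin{equation}\label{almost}
R_1\le h(W|V)-h(W|U,V,\tilde\Gamma)-H(\tilde\Gamma|U,V)+o(1).
\end{equation}

\emph{Step 4: replacing the output.} Let $\tilde W=\tilde X_1+X_2^*+N$, with $X_2^*$ from Lemma 1(b). Since $T$ determines $(U,V)$, the law of $X_2^*$ given $(U,S,V)$ is $\mu_{Y_2}$. Hence \eqref{rho2} gives
\[
I(U,\tilde\Gamma;\tilde W|V)-H(\tilde\Gamma|U,V)\le\rho .
\]
Applying Lemma 2 to both differential entropies in \eqref{almost},
\[
R_1\le\rho+2\|X_1-\tilde X_1\|+2\|X_2-X_2^*\|+o(1).
\]
Use \eqref{quant} and pass to the limit along the codes. Then let $\tau\to0$ and $L\to\infty$. This gives $R_1\le\rho$ and proves Theorem 1.\done

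\section{A threshold when there is no CSIR}

Call node 2 \emph{steady} if we are in the NB-IB case, or in the NB-NB case with a constant harvest $Y_2=P>0$. Then $Z=X_2^*+N$ is independent of $(U,S)$. Let $q$ be its density and put
\[
d(x)=D\big(q(\cdot-x)\,\|\,q\big).
\]
With an informed decoder $\rho$ is positive however weak node 1 is. Without CSIR this is no longer true.

\stmt{Theorem 2} Suppose that node 2 is steady and there is no CSIR. Then
\begin{equation}\label{steady}
\rho=\sup\,\big[I(X_1;X_1+Z)-H(X_1|U)\big]\ge0 .
\end{equation}
Further, $\rho>0$ if and only if some function $f$ with finitely many values and $f(S)^2\le Y_1$ satisfies
\begin{equation}\label{crit}
\Ex\, d(f(S))>H(f(S)).
\end{equation}
In the NB-IB case this has the following consequences.

(a) If $Y_1\in\{0,E\}$ and $\Pb(Y_1=E)=p\in(0,1)$, then $\rho>0$ if and only if $\Ex Y_1>2(1+P)h_b(p)$.

(b) If $Y_1$ is exponential, then $\rho>0$ if and only if $\Ex Y_1>2(1+P)$.

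\textsl{Proof:} Here $\Gamma$ is equivalent to $X_1$, so \eqref{steady} is \eqref{rho2}. Taking $X_1=0$ shows $\rho\ge0$. We use the identity
\[
I(X_1;W)=\Ex\, d(X_1)-D(P_W\|q).
\]
If no $f$ satisfies \eqref{crit}, apply this fact to each $g(u,\cdot)$ and average over $u$. We get $\Ex\, d(X_1)\le H(X_1|U)$, so $\rho=0$.

If $f$ satisfies \eqref{crit}, we use it with a low duty cycle, as in \cite{verdu}. Let $U$ be Bernoulli$(\alpha)$ and $X_1=Uf(S)$, and let $q_f$ be the density of $f(S)+Z$. Since $P_W=(1-\alpha)q+\alpha q_f$ and $D\le\chi^2$, the bracket in \eqref{steady} is at least
\[
\alpha\big[\Ex\, d(f(S))-H(f(S))\big]-\alpha^2\chi^2(q_f\|q).
\]
The $\chi^2$ divergence is finite because $f$ is bounded, $|(\log q)'(w)|\le|w|+\sqrt P$, and $q$ has Gaussian tails. So the expression is positive for small $\alpha$.

In the NB-IB case $d(x)=x^2/(2(1+P))$. It remains to find the supremum of $\Ex f(S)^2/H(f(S))$ over nonzero $f$.

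For (a), let $r=\Pb(f(S)\ne0)\le p$. Then $\Ex f(S)^2\le rE$, and $H(f(S))\ge h_b(r)\ge(r/p)h_b(p)$ by concavity. The supremum is $pE/h_b(p)$, attained by $f=\sqrt{Y_1}$.

For (b), let $m=\Ex Y_1$. Every value $x$ of $f$ has probability at most $\Pb(Y_1\ge x^2)=e^{-x^2/m}$. Hence $H(f(S))\ge\Ex f(S)^2/m$. For $f=\sqrt t\,\mathbf 1\{Y_1\ge t\}$ and $r=e^{-t/m}$ the ratio is $mr\log(1/r)/h_b(r)$, which tends to $m$ as $t\to\infty$. The supremum is $m$.\done

\section{Shannon strategies and block Markov coding}

Consider the NB-NB case with no CSIR. The block Markov scheme of \cite{ls1} uses a description $\hat S$ of the state, a common variable $U_0$ and strategy variables $U_1,U_2$, with joint law
\[
P_S\,P_{\hat S|S}\,P_{U_0}\,P_{U_1|U_0}\,P_{U_2|U_0}.
\]
The inputs are $X_i=g_i(U_0,U_i,S)$ with $X_i^2\le Y_i$, any private randomness being included in $U_i$. Its rates are nonnegative and satisfy, among other constraints,
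\begin{align}
R_1&\le I(U_1;W|U_0,U_2,\hat S),\label{b1}\\
R_2&\le I(U_2;W|U_0,U_1,\hat S),\label{b2}\\
R_1+R_2&\le I(U_0,U_1,U_2,\hat S;W)-I(\hat S;S).\label{b3}
\end{align}
The rates of the scheme for independent states \cite{ls2} also satisfy these constraints, with $U_0$ constant.

Let $\mathcal R_{\rm BM}$ be the closed convex hull of all nonnegative pairs that satisfy \eqref{b1}--\eqref{b3} for some such choice. Restricting to constant $U_0$ and $\hat S$ gives the Shannon strategy region $\mathcal R_{\rm Sh}\subseteq\mathcal R_{\rm BM}$ of \cite{rds}. We read the conjecture of \cite{rds} as saying that Shannon strategies and these state description schemes exhaust $\mathcal C$. It then implies $\mathcal C\subseteq\mathcal R_{\rm BM}$.

\stmt{Theorem 3} In the NB-NB case with no CSIR, let $Y_2=P>0$ be constant and let $Y_1\in\{0,E\}$ with $\Pb(Y_1=E)=p\in(0,1)$.

(a) Every point of $\mathcal R_{\rm Sh}$ with $R_2=C_2$ has $R_1=0$, whereas
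\[
\rho\ge\frac p2\log\frac{2E}{\pi e(1+P)}-h_b(p).
\]

(b) Suppose that
\begin{equation}\label{window}
2(1+P)h_b(p)<pE\le e^{2h_b(p)}-1 .
\end{equation}
Then every point of $\mathcal R_{\rm BM}$ with $R_2=C_2$ has $R_1=0$, whereas $\rho>0$. Hence $\mathcal C\not\subseteq\mathcal R_{\rm BM}$.

\textsl{Proof:} We first bound $\rho$ from below. For (a), take $U$ uniform on $[-\sqrt E,\sqrt E]$ and $X_1=U\mathbf 1\{Y_1=E\}$. Then
\[
I(X_1;W)\ge I(X_1;W|S)\ge p\,[h(U)-h(Z)],
\]
and $h(Z)\le\frac12\log(2\pi e(1+P))$. By Lemma 2, finitely valued approximations of $U$ approach the same mutual information. They have $H(X_1|U)\le h_b(p)$, so \eqref{steady} gives the bound.

For (b), $X_2^*$ is symmetric and bounded by $\sqrt P$, so $\Ex e^{\lambda Z}\le e^{\lambda^2(1+P)/2}$. The variational formula for divergence gives
\[
d(x)\ge\sup_\lambda\big[\lambda x-\log\Ex e^{\lambda Z}\big]\ge\frac{x^2}{2(1+P)} .
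\]
By the first inequality in \eqref{window}, $f=\sqrt{Y_1}$ satisfies \eqref{crit}. So $\rho>0$.

We now bound the two regions. Any choice of variables in \eqref{b1}--\eqref{b3} gives a configuration with $M=U_2$ and $T=(U_0,U_1,\hat S)$. It has $I(M;S|T)=0$, so \eqref{def} and \eqref{b2} give $R_2\le C_2-\Delta$. The pairs satisfying \eqref{b1}--\eqref{b3} thus form a bounded subset of the half-plane $R_2\le C_2$. A point of its closed convex hull with $R_2=C_2$ is a convex combination of points of its closure with $R_2=C_2$. It is therefore enough to take a convergent sequence of such pairs with $R_2\to C_2$ and show that $R_1\to0$.

Along this sequence $\Delta\to0$. By Lemma 1(a) and boundedness, $\|X_1-X_1'\|\to0$. Write $X_1=F\,\mathbf 1\{Y_1=E\}$, where $F$ is a function of $(U_0,U_1)$. Since $P_{S|T}=P_{S|\hat S}$, the variable $F$ is independent of $(S,S')$. Hence
\[
\Ex F^2\cdot\Pb(S\ne S')=\|X_1-X_1'\|^2\to0 ,
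\]
and along a subsequence one of the two factors tends to zero.

Suppose that $\Ex F^2\to0$. Then \eqref{b1} gives
\[
R_1\le I(U_1;W|U_0,U_2,\hat S,S)\le\tfrac12\log(1+\Ex F^2)\to0 .
\]
When $\hat S$ is constant, $\Pb(S\ne S')=2p(1-p)$, so this is the only possibility. This proves (a).

Suppose instead that $\Pb(S\ne S')\to0$. By Fano's inequality $H(S|\hat S)\to0$, so $I(\hat S;S)\to h_b(p)$. The variable $X_2^*$ of Lemma 1(b) is independent of $X_1$, because $Y_2$ is constant. By \eqref{b3} and Lemma 2,
\begin{align*}
R_1+R_2&\le h(X_1+Z)-h(N)-h_b(p)+o(1)\\
&=C_2+I(X_1;X_1+Z)-h_b(p)+o(1).
\end{align*}
Finally, by the second inequality in \eqref{window},
\begin{align*}
I(X_1;X_1+Z)&\le I(X_1;X_1+N)\\
&\le\tfrac12\log(1+pE)\le h_b(p).
\end{align*}
So $R_1\to0$ again, which proves (b).\done

\emph{Example 2:} Let node 2 harvest one unit in every slot, and let node 1 harvest $0$ or $6$ units with equal probability. Condition \eqref{window} reads $4\log2<3\le3$, so the conjecture fails for this channel. Since $e^{2t}-1>2t$ for $t>0$, there are counterexamples for every $p\in(0,1)$ when $P$ is small enough. They remain counterexamples when each encoder knows only its own harvest, because $Y_2$ is constant.

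The reason for the loss is that $\hat S$ does not depend on the codeword of node 1, so the harvest has to be described in every slot. The scheme of Section III describes it only in the slots where node 1 tried to transmit. The gap in Theorem 3(a) grows without bound in $E$. It is measured along the line $R_2=C_2$, and is compatible with approximations in which both rates may lose a constant.

\section{Conclusions}

For the two models of Section II we have found all rate pairs at which node 2 keeps its informed-decoder capacity, with arbitrary memoryless side information at the decoder. On this edge it is optimal to describe the interfering signal, together with the harvest of a bufferless node 2. Describing the state alone can be strictly worse. With a steady node 2 and no CSIR, an energy versus entropy criterion decides whether node 1 can have any positive rate there.

The rest of the boundary is not determined here. Neither is the NB-IB corner when encoder 2 sees the current harvest of node 1. In that case equation \eqref{lr} below has further solutions, which correspond to dirty paper coding, and our converse does not apply.

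\section*{Appendix A\\Proof of Lemma 1}

\emph{Two states.} We first treat a simpler system. Let $J$ be uniform on $\{+,-\}$, let $M$ have any joint law with $J$, and let
\[
W=x_J+\xi_J(M)+N,
\]
with $N$ independent of $(M,J)$. Here $x_\pm$ are constants. In the NB-NB case $\xi_\pm^2\le y_\pm$, where $y_\pm$ are possible values of $Y_2$. In the NB-IB case $\xi_+=\xi_-$, and $y_\pm$ play no role. Put
\[
\delta=\tfrac12\sum_{j=\pm}D\big(P_{W|J=j}\,\|\,q_{y_j}(\cdot-x_j)\big)+I(M;J|W).
\]
We claim that for all $L,\eta>0$ there is $\kappa>0$ such that $\delta\ge\kappa$ whenever
\begin{equation}\label{sep}
|x_\pm|\le L,\qquad|\gamma(x_+,y_+)-\gamma(x_-,y_-)|\ge\eta .
\end{equation}

Suppose not, and take a sequence of systems satisfying \eqref{sep} with $\delta\to0$. Let $\xi=(\xi_+(M),\xi_-(M))$. As $\xi$ is a function of $M$, we have $I(\xi;J|W)\to0$. Pass to a subsequence on which $x_\pm$ converge and, in the NB-NB case, $y_\pm$ are constant. By Pinsker's inequality $P_{W|J=j}$ converges in total variation to $q_{y_j}(\cdot-x_j)$, where $x_j$ now denotes the limit.

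The laws of $\xi$ are tight. In the NB-NB case $\xi$ is bounded, and in the NB-IB case both its coordinates equal $W-x_J-N$. So along a further subsequence $(\xi,J,W)$ converges in law. The limit again has the form $W=x_J+\xi_J+N$ with independent noise. It satisfies \eqref{sep}, and $\xi_+=\xi_-$ in the NB-IB case.

Write $I(\xi;J|W)=I(\xi,W;J)-I(W;J)$. The first term is lower semicontinuous under weak convergence. The second converges, because $J$ is binary and the conditional laws of $W$ converge in total variation. Thus $I(\xi;J|W)=0$ in the limit, that is,
\[
\Pb(J=+|\xi,W)=\Pb(J=+|W)\quad\text{a.s.}
\]
Given $\xi$, the output $W$ has a positive density. By Fubini's theorem and Bayes' rule there is a value of $\xi$, with $\beta=\Pb(J=+|\xi)\in(0,1)$, for which
\begin{equation}\label{lr}
\frac{q_{y_+}(w-x_+)}{q_{y_-}(w-x_-)}
=\frac{\beta\,\phi(w-x_+-\xi_+)}{(1-\beta)\,\phi(w-x_--\xi_-)}
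\end{equation}
for almost all $w$, and by continuity for all $w$. The logarithm of the right side is affine in $w$, with slope $x_++\xi_+-x_--\xi_-$.

In the NB-IB case this slope is $x_+-x_-$, while the left side gives the slope $(x_+-x_-)/(1+P)$. Since $P>0$, we get $x_+=x_-$, contrary to \eqref{sep}.

In the NB-NB case let
\[
\Lambda_y(z)=\log\frac{q_y(z)}{\phi(z)}=\log\int e^{zu-u^2/2}\mu_y(du).
\]
This function is even and convex, with $|\Lambda_y'|\le\sqrt y$. So $\Lambda_y''$ is even, nonnegative and integrable. It is the variance of a tilted version of $\mu_y$, hence positive when $y>0$. Differentiating the logarithm of \eqref{lr} twice gives
\[
\Lambda_{y_+}''(w-x_+)=\Lambda_{y_-}''(w-x_-).
\]
If $x_+\ne x_-$, this function of $w$ is symmetric about two distinct points and is therefore periodic. Being integrable, it vanishes, so $y_+=y_-=0$. If $x_+=x_-$, then $\log(q_{y_+}/q_{y_-})$ is even and affine, so the two densities coincide. Since $c(y)=h(q_y)-h(N)$ is strictly increasing, $y_+=y_-$. Either way $\gamma(x_+,y_+)=\gamma(x_-,y_-)$, contrary to \eqref{sep}. The claim follows.

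\emph{Part (a).} We reduce a configuration to two states by revealing $S$ and $S'$ in random order. Let $J$ be a uniform sign independent of everything else. Put $S_J=S$, $S_{-J}=S'$ and $G=(T,S_+,S_-)$. Since $S$ and $S'$ are i.i.d.\ given $T$, the sign $J$ is independent of $G$.

The pair $(G,J)$ is conditionally independent of $(M,N)$ given $(S,T)$, and it determines $(S,T)$. Hence $P_{X_2+N|G,J}=P_{X_2+N|S,T}$ and
\[
I(M;S|W,T)=I(M;G,J|W,T)\ge I(M;J|W,G).
\]
Given $G$ we have a two-state system with $x_\pm=x_1(T,S_\pm)$, and the last two relations show that $\Delta$ is at least the average of its $\delta$. By the claim and Markov's inequality,
\[
\Pb\big(|\gamma(X_1,Y_2)-\gamma(X_1',Y_2')|\ge\eta\big)\le\frac{\Delta}{\kappa}+\frac{2\,\Ex Y_1}{L^2}.
\]
Let $\Delta\to0$ and then $L\to\infty$.

\emph{Part (b).} Let $\nu$ be a law on $[-\sqrt y,\sqrt y]$ in the NB-NB case, or any law with finite second moment in the NB-IB case. Put $D_\nu=D(\nu*\phi\,\|\,q_y)$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. In the NB-IB case the Gaussian maximum entropy bound gives
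\begin{equation}\label{mom}
D_\nu\ge\tfrac12(r-1-\log r),\qquad r=\frac{1+\int u^2\nu(du)}{1+P}.
\end{equation}

If $D_\nu\to0$, then $\nu*\phi\to q_y$ weakly. Dividing characteristic functions by $e^{-t^2/2}$ shows that $\nu\to\mu_y$ weakly. The second moments also converge, by boundedness or by \eqref{mom}. Hence $\mathcal W_2(\nu,\mu_y)\to0$.

Boundedness or \eqref{mom} also shows that $\mathcal W_2^2(\nu,\mu_y)$ is always at most a constant times $1+D_\nu$. There are only finitely many laws $\mu_y$. So for each $\eta>0$ there is $\lambda<\infty$ such that
\[
\mathcal W_2^2(\nu,\mu_y)\le\eta+\lambda D_\nu\quad\text{for all }y,\nu .
\]
Conditionally on $(S,T)$, couple $X_2$ to $X_2^*\sim\mu_{Y_2}$ by the quantile coupling, using an independent uniform variable to split atoms. This coupling attains $\mathcal W_2$ and does not involve $N$. Thus $\|X_2-X_2^*\|^2\le\eta+\lambda\Delta$. Let $\Delta\to0$ and then $\eta\to0$.\done

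\section*{Appendix B\\Proof of Lemma 2}

Let $\zeta=\tilde X-X$, and assume $r=\|\zeta\|>0$. Write $N=N'+N''$, where $N',N''$ are independent centered Gaussians with variances $1/(1+r)$ and $r/(1+r)$. Then $\tilde X+N$ is the sum of the outputs $X+N'$ and $\zeta+N''$ of two parallel channels. Hence
\[
I(\tilde X;\tilde X+N|F)\le I(X;X+N'|F)+I(\zeta;\zeta+N''|F).
\]
Since $h(X+N'|F)\le h(X+N|F)$, the first term on the right is at most $I(X;X+N|F)+\frac12\log(1+r)$. The second is at most $\frac12\log(1+r+r^2)$. Finally,
\[
(1+r)(1+r+r^2)=1+2r+2r^2+r^3\le e^{2r}.
\]
So $h(\tilde X+N|F)\le h(X+N|F)+r$. Exchanging $X$ and $\tilde X$ completes the proof.\done

\end{document}
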